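# Bayes estimation of a normal mean with unknown variance subject to a bound on the unbiased estimate of risk: a solution for every proper prior, given at least two degrees of freedom

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X\sim N_p(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi^2_m$ be independent, with $\theta$ and $\sigma^2$ unknown, and let $\theta$ be estimated under the loss $|\delta-\theta|^2/\sigma^2$. The estimator $X$ is minimax, with constant risk $p$. A statistician who has a prior $\pi$ but does not fully trust it may, following Hodges and Lehmann (1952), minimize the Bayes risk $r(\pi,\delta)$ over the class $\mathcal D_\varepsilon$ of estimators whose risk $R$ never exceeds $p+\varepsilon$. Berger (1982) proposed to replace $\mathcal D_\varepsilon$ by

$$\mathcal D^*_\varepsilon=\{\delta:\ R\text{ is finite, and }R-p\text{ has an unbiased estimator that is everywhere}\le\varepsilon\}.$$

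This is the modified restricted risk Bayes problem.

For unknown variance, the closest result is that of DasGupta and Rubin (1986). They take $\varepsilon=0$ and $p\ge3$, put $W=S/(m+2)$ and $F=|X|^2/W$, and work in Strawderman's (1973) class $\mathcal M$ of estimators

$$\delta=\Big(1-\frac{(p-2)\tau(F,W)}{F}\Big)X\tag{1.1}$$

with $0\le\tau\le2$, $\tau$ nondecreasing in $F$ and nonincreasing in $W$. For several families of spherically symmetric priors they show that the best member of $\mathcal M$ is the Bayes rule with its $\tau$ truncated at 2. They remark that when $\tau$ is free of $W$, the competitors may be taken from the equivariant class of Efron and Morris (1976). Their argument needs the truncated rule to be monotone, which fails already for some finite mixtures of normal priors. The differential inequality for equivariant rules is studied further by Maruyama and Strawderman (2017).

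More is known when the variance is given; see Berger (1982), Chen (1988) and Tan (2015). There the problem is tied to minimizing Fisher information over contaminated marginals, and passing to the square root of the marginal gives an obstacle problem. See Bickel and Collins (1983), Marazzi (1985), and Koenker and Gu (2026). With unknown variance the unbiased estimate also contains a derivative in $S$, and that reduction no longer applies as it stands.

We solve the modified problem over the whole of $\mathcal D^*_\varepsilon$ for **every proper prior** on $(\theta,\sigma^2)$. No symmetry, conjugacy, smoothness or moment condition is needed. Our standing assumption is

$$m\ge2,\qquad\text{and either }\varepsilon>0,\ p\ge1,\ \text{ or }\ \varepsilon=0,\ p\ge3.$$

The solution is as follows. Write the level surfaces of the marginal density of $(X,S)$, taken with respect to $s^{m/2-1}dx\,ds$, as graphs $s=T(x)$. On such a surface the Bayes rule is $x+\frac12\nabla T(x)$. Replace each $T$ by the function $T^*\ge T$ of least energy, in the sense of (2.3) below. When $\varepsilon=0$, this means replacing $T^{(m+2)/4}$ by its least superharmonic majorant. The new graphs again fill the sample space without crossing, and $x+\frac12\nabla T^*(x)$ is the unique optimal rule (Theorem 1).

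This rule is also optimal conditionally on the value of the marginal density. In that form the result extends to improper priors satisfying a condition (A), which allows the prior $d\sigma^2/\sigma^2$ on the variance. For spherically symmetric priors and $\varepsilon=0$ the rule is explicit. We find exactly when it is the truncated rule (Theorem 2), and show that restriction to $\mathcal M$ can forfeit all but a vanishing fraction of the attainable savings. We do not treat $m=1$, which DasGupta and Rubin allow, and we make no claim of optimality in all of $\mathcal D_\varepsilon$.

The slicing of a convex functional into level graphs is adapted from the calibration method in the calculus of variations; see Alberti, Bouchitté and Dal Maso (2003) and Bouchitté and Fragalà (2018). The energy is of the type studied by Alt and Phillips (1986), and our comparison argument is the usual one for obstacle problems (Kinderlehrer and Stampacchia, 1980). The familiar normal case shows how the construction works.

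**Example.** Let $\varepsilon=0$, let $\theta\mid\sigma\sim N_p(0,\sigma^2I)$, and let $\sigma^2$ have any proper prior. The marginal depends only on $s+|x|^2/2$. Hence $T=(\rho^2-|x|^2/2)_+$, and the Bayes rule is $x/2$. The least superharmonic majorant of $T^{(m+2)/4}$ follows that function out to the radius at which $F=4(p-2)$, and continues as a multiple of $|x|^{2-p}$. On the outer part, $x+\frac12\nabla T^*=(1-2(p-2)/F)x$. Thus truncation is the simplest case of taking a superharmonic majorant.

## 2. Preliminary machinery

Put $\eta=\sigma^{-2}$, $q=(m+2)/4\ge1$, $H=\mathbb R^p\times(0,\infty)$ and $d\nu=s^{m/2-1}dx\,ds$. The operators $\nabla$ and $\Delta$ act on $x$, and a subscript $s$ denotes a partial derivative. The $\nu$-density of $(X,S)$ is

$$k=C\eta^{(p+m)/2}\exp\{-\eta(|x-\theta|^2+s)/2\}.$$

For an estimator $\delta=x+\gamma(x,s)$, define

$$\mathcal L_\gamma(\varphi)=\int\big(2\gamma\cdot\nabla\varphi+2|\gamma|^2\varphi_s+\varepsilon\varphi\big)\,d\nu .\tag{2.1}$$

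If the risk is finite, then $\mathcal L_\gamma(k)=p+\varepsilon-R$. If $\gamma$ is smooth and no boundary term arises, integration by parts gives $\mathcal L_\gamma(\varphi)=\int(\varepsilon-D\delta)\varphi\,d\nu$, where

$$D\delta=2\operatorname{div}\gamma+(m-2)|\gamma|^2/s+2(|\gamma|^2)_s\tag{2.2}$$

is the usual unbiased estimator of $R-p$.

A *test function* is a nonnegative Lipschitz function on $H$ with bounded support. It need not vanish as $s\to0$. Let $\mathcal U_\varepsilon$ be the class of estimators for which $|\gamma|^2$ is $\nu$-integrable on bounded sets and $\mathcal L_\gamma(\varphi)\ge0$ for all test functions. We shall prove optimality within this class.

**Lemma 1.** $\mathcal D^*_\varepsilon\subseteq\mathcal U_\varepsilon\subseteq\mathcal D_\varepsilon$. For $p\ge3$, also $\mathcal M\subseteq\mathcal U_0$.

Proof: Let $\delta\in\mathcal U_\varepsilon$. The test function $(k-c)_+$, $c>0$, gives

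$$\int_{k>c}\eta|\delta-\theta|^2k\,d\nu\le\int_{k>c}\eta|x-\theta|^2k\,d\nu+\varepsilon\le p+\varepsilon.$$

Letting $c\downarrow0$ shows that $\delta\in\mathcal D_\varepsilon$.

Next let $\delta\in\mathcal D^*_\varepsilon$, with unbiased estimator $D\le\varepsilon$. Finite risk gives the required integrability. Put $t=s+|x|^2$ and $\Xi(\varphi)=\mathcal L_\gamma(\varphi)-\int(\varepsilon-D)\varphi\,d\nu$. For real $\xi$ and $\zeta>0$, the function $e^{\xi\cdot x-\zeta t}$ is a multiple of some $k$, so $\Xi$ annihilates it. The integrals converge absolutely and are analytic for complex $\xi$ and $\operatorname{Re}\zeta>0$, so they vanish there too.

If $\varphi$ is smooth with compact support in $\mathbb R^{p+1}$, Fourier inversion of $e^t\varphi$ in the variables $(x,t)$ and Fubini's theorem give $\Xi(\varphi)=0$. Mollification extends this to test functions. Hence $\delta\in\mathcal U_\varepsilon$.

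Finally, for (1.1) we have $\gamma=-c_*\tau sx/|x|^2$, where $c_*=(p-2)/(m+2)$. If $\tau$ is smooth with $F\tau_F$ and $W\tau_W$ bounded, no boundary term arises at $x=0$ or $s=0$, and

$$D\delta=\frac{c_*s}{|x|^2}\big\{(p-2)\tau(\tau-2)-4F\tau_F+4c_*\tau(W\tau_W-F\tau_F)\big\}.$$

This is nonpositive on $\mathcal M$. For a general member of $\mathcal M$, mollify $\tau$ in $(\log F,\log W)$ and use dominated convergence in (2.1). ∎

Let $\mathcal A$ be the set of bounded $T\ge0$ on $\mathbb R^p$ such that $\nabla T^q\in L^2$ and $\{T>c\}$ has finite measure for every $c>0$. Define the *energy*

$$\mathcal E(T)=\int\Big\{\frac{1}{2q^2}|\nabla T^q|^2+\frac{2\varepsilon}{m}T^{m/2}\Big\}dx\tag{2.3}$$

for $T\in\mathcal A$, and put $\mathcal E(T)=\infty$ otherwise.

Let $\mathcal N$ be the set of locally Lipschitz $N\ge0$ on $H$, nonincreasing in $s$, with the following two properties.

- $N_s$ is essentially bounded away from zero on compact subsets of $\{N>0\}$.
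- For each $c>0$, the function $T^N_c(x)=\sup\{s>0:N(x,s)>c\}$ is bounded and tends to zero at infinity. Here $\sup\emptyset=0$.

Put $\gamma_N=\nabla N/(-2N_s)$ on $\{N>0\}$ and $\gamma_N=0$ elsewhere, and let

$$\mathcal J(N)=\int\big(-2N_s|\gamma_N|^2+\varepsilon N\big)\,d\nu .$$

**Lemma 2.** For $N\in\mathcal N$, $\ \mathcal J(N)=\int_0^\infty\mathcal E(T^N_c)\,dc$.

Proof: Write $T_c=T_c^N$, which is a continuous function of $x$. The map $(x,s)\mapsto(x,N(x,s))$ is one-to-one and locally bi-Lipschitz from $\{N>0\}$ onto $\{(x,c):c>0,\ T_c(x)>0\}$, with Jacobian $|N_s|$. Differentiating $N(x,T_c(x))=c$ gives $\gamma_N=\frac12\nabla T_c$ almost everywhere. Therefore

$$\int-2N_s|\gamma_N|^2d\nu=\int_0^\infty\!\!\int_{T_c>0}\tfrac12T_c^{m/2-1}|\nabla T_c|^2\,dx\,dc .$$

The inner integrand equals $|\nabla T_c^q|^2/(2q^2)$. Since $(T_c^q-h)_+$ is Lipschitz for every $h>0$, letting $h\downarrow0$ shows that the inner integral is finite exactly when $T_c\in\mathcal A$, and is then the first term of (2.3). Lastly,

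$$\int N\,d\nu=\int_0^\infty\nu(N>c)\,dc=\frac2m\int_0^\infty\!\!\int T_c^{m/2}dx\,dc.\qquad∎$$

For a possibly improper prior $\pi$, put

$$M=\int k\,d\pi,\qquad L=\log M,\qquad T_\lambda(x)=\sup\{s>0:L(x,s)>\lambda\}.$$

**Condition (A).**

- (A1) $M$ is finite on $H$, and $M(x,s)\to0$ as $|x|\to\infty$ for each $s>0$.
- (A2) $\int_a^\infty\mathcal E(T_\lambda)\,d\lambda<\infty$ for every real $a$.

Under (A1), $M$ is a Laplace transform in the variables $(x,t)$, where $t=s+|x|^2$. So $L$ is smooth, and is convex in those variables on $\{t>|x|^2\}$. Also $\kappa=-2L_s=\mathrm E(\eta\mid x,s)$ is positive. The Bayes rule is $\delta_\pi=x+\gamma_\pi$, with

$$\gamma_\pi=\kappa^{-1}\mathrm E\{\eta(\theta-x)\mid x,s\}=\kappa^{-1}\nabla L.$$

The posterior expected loss of $\delta$ exceeds that of $\delta_\pi$ by $\kappa|\delta-\delta_\pi|^2$.

**Lemma 3.** (i) Under (A1), each $T_\lambda$ is bounded and vanishes at infinity. Moreover $\sup_xT_\lambda\to0$ as $\lambda\to\infty$, $T_\lambda(x)\to\infty$ as $\lambda\to-\infty$, and $T_\lambda(x)+|x|^2$ is jointly convex in $(x,\lambda)$.

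(ii) Every proper prior satisfies (A), and for such a prior

$$r(\pi,\delta)=p+\varepsilon-\int e^\lambda\mathcal E(T_\lambda)\,d\lambda+\int e^L\kappa|\delta-\delta_\pi|^2d\nu.\tag{2.4}$$

(iii) Condition (A) also holds if $\theta/\sigma$ has any proper distribution and, independently, $\sigma^2$ has the prior $d\sigma^2/\sigma^2$.

Proof: (i) The functions $M(\cdot,s)$ are positive and continuous, vanish at infinity, and decrease to zero as $s\to\infty$. By Dini's theorem the convergence is uniform. This gives every assertion but the last. For that one, the strict epigraph of $T_\lambda(x)+|x|^2$ is

$$\{(x,\lambda,t):t>|x|^2,\ L(x,t-|x|^2)<\lambda\},\tag{2.5}$$

which is convex.

(ii) Since $k\le C's^{-(p+m)/2}$ uniformly in the parameters, (A1) follows by dominated convergence. By Schwarz's inequality,

$$\kappa|\gamma_\pi|^2\le\mathrm E(\eta|x-\theta|^2\mid x,s).\tag{2.6}$$

Lemma 2 now gives

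$$\int e^\lambda\mathcal E(T_\lambda)d\lambda=\mathcal J(M)=\int M\kappa|\gamma_\pi|^2d\nu+\varepsilon\le p+\varepsilon,$$

which implies (A2). Since $\int M\kappa|\gamma_\pi|^2d\nu=p-r(\pi,\delta_\pi)$, it also implies (2.4).

(iii) Dominated convergence again gives (A1). Here $M(cx,c^2s)=c^{-p-m}M(x,s)$, so the measure $d\mu=(\kappa|\gamma_\pi|^2+\varepsilon)M\,d\nu$ is invariant under $(x,s)\mapsto(cx,c^2s)$. By (2.6),

$$\mu(1<s\le e)\le(p+\varepsilon)\int P(1<\chi_m^2/\eta\le e)\,d\eta/\eta=p+\varepsilon.$$

The set $\{1<s\le e\}$ and each slab $\{b<L\le b+(p+m)/2\}$ are fundamental domains for the dilation with $c=\sqrt e$, so they have the same $\mu$-measure. Consequently

$$\int_a^\infty\mathcal E(T_\lambda)d\lambda=\mathcal J((L-a)_+)\le\int_{L>a}(1+L-a)e^{-L}d\mu<\infty.\qquad∎$$

## 3. Priors with no symmetry

Assume (A) throughout this section. In terms of $u=T^q$,

$$q^2\mathcal E(T)=\int\{\tfrac12|\nabla u|^2+G(u)\}\,dx,\qquad G(u)=\frac{2\varepsilon q^2}{m}u^{2-1/q}.$$

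The function $G$ is convex, with nondecreasing derivative $g(u)=\varepsilon qu^{1-1/q}$. When $q=1$ we read $g\equiv\varepsilon$.

Let $\mathcal S$ consist of the functions $T$ that lie between two positive constants, have $\nabla T\in L^2$, and satisfy

$$\Delta T+(q-1)|\nabla T|^2/T\le\varepsilon\tag{3.1}$$

in the sense of distributions. For such functions, the chain rule shows that (3.1) is equivalent to $\Delta T^q\le g(T^q)$. Since $q\ge1$ and $|\xi|^2/T$ is jointly convex in $(\xi,T)$, the class $\mathcal S$ is convex. It is also closed under translation in $x$ and under addition of nonnegative constants.

**Lemma 4.** For each $\lambda$, $\mathcal E$ has a unique minimizer $T^*_\lambda$ among functions $T\ge T_\lambda$, and $T_\lambda^*\le\sup T_\lambda$. Furthermore:

(i) $((T_\lambda^*)^q+c)^{1/q}\in\mathcal S$ for every $c>0$;

(ii) if $T\in\mathcal S$ and $T\ge T_\lambda$, then $T\ge T^*_\lambda$ almost everywhere.

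Proof: By (A2), some $T_{\lambda'}$ with $\lambda'<\lambda$ is a competitor of finite energy. Truncation at $\sup T_\lambda$ does not increase energy. So there is a minimizing sequence $u_n=T_n^q\le\sup T_\lambda^q$ that converges almost everywhere, with weakly convergent gradients.

If $\varepsilon>0$, then $\int u_n^{2-1/q}$ is bounded. If $p\ge3$, the Sobolev inequality $\|u_n\|_{2p/(p-2)}\le C\|\nabla u_n\|_2$ applies (Lieb and Loss, 2001, Theorem 8.3). In either case, Fatou's lemma shows that the limit $u$ has level sets of finite measure. By lower semicontinuity it is a minimizer. Two minimizers have the same gradient by strict convexity, and hence coincide.

Varying $u$ by nonnegative smooth functions gives $\Delta u\le g(u)$. Thus $\Delta(u+c)\le g(u+c)$, which is (i).

For (ii), put $w=T^q$ and $\phi=(u-w)_+$. The function $\phi$ is bounded, vanishes off a set of finite measure, and has its gradient in $L^2$. It may therefore be used to test $\Delta w\le g(w)$. Since $\min(T^*_\lambda,T)$ is a competitor, convexity gives

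$$0\ge q^2\{\mathcal E(T^*_\lambda)-\mathcal E(\min(T^*_\lambda,T))\}\ge\int\{\nabla w\cdot\nabla\phi+g(w)\phi\}+\tfrac12\int|\nabla\phi|^2\ge\tfrac12\int|\nabla\phi|^2 .$$

Hence $\phi=0$. ∎

The next lemma shows that these separate minimizers fit together, because they inherit the convexity in Lemma 3.

**Lemma 5.** (i) $T^*_\lambda(x)+|x|^2$ is jointly convex in $(x,\lambda)$, and $T^*_\lambda$ is nonincreasing in $\lambda$ and vanishes at infinity. The gradient $\nabla T^*_\lambda(x)$ is jointly continuous, and

$$-2I\le\nabla^2T^*_\lambda\le(2p+\varepsilon)I.\tag{3.2}$$

(ii) For each $(x,s)\in H$ there is exactly one $\lambda=L^*(x,s)$ with $T^*_\lambda(x)=s$. The function $L^*$ is at least $L$, is convex in $(x,t)$, and is strictly decreasing in $s$.

(iii) If $\varepsilon=0$, then $(T^*_\lambda)^q$ is the least superharmonic majorant of $T_\lambda^q$.

Proof: (i) Monotonicity in $\lambda$ follows from Lemma 4. Let $\lambda=(\lambda_1+\lambda_2)/2$, $h\in\mathbb R^p$, and $U_i=((T^*_{\lambda_i})^q+c)^{1/q}$. The function

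$$\tfrac12\{U_1(x+h)+U_2(x-h)\}+|h|^2$$

belongs to $\mathcal S$, and by Lemma 3(i) it majorizes $T_\lambda$. Apply Lemma 4(ii) and let $c\downarrow0$. This gives, for almost every $x$,

$$T^*_\lambda(x)\le\tfrac12\{T^*_{\lambda_1}(x+h)+T^*_{\lambda_2}(x-h)\}+|h|^2.\tag{3.3}$$

Taking $\lambda_1=\lambda_2$ shows that $\nabla^2T^*_\lambda\ge-2I$ as distributions. Lemma 4(i) and (3.1) give $\Delta T^*_\lambda\le\varepsilon$. Together these imply (3.2). So $T^*_\lambda$ has a version with Lipschitz gradient, which we use from now on.

Now (3.3) holds for all $x$. A locally bounded midpoint convex function is convex, so joint convexity follows, and with it joint continuity. The uniform bound (3.2) then gives joint continuity of the gradient. Finally, $T^*_\lambda$ is bounded with bounded Hessian, hence Lipschitz. Since its level sets have finite measure, it vanishes at infinity.

(ii) We have $T_\lambda\le T^*_\lambda\le\sup T_\lambda$. So $\lambda\mapsto T^*_\lambda(x)$ is convex and decreases from $\infty$ to $0$. It is therefore strictly decreasing where it is positive. This defines $L^*\ge L$. Its strict epigraph in $(x,t)$ is the strict epigraph of $T^*_\lambda(x)+|x|^2$, as in (2.5), and so is convex.

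(iii) The function $u=(T^*_\lambda)^q$ is superharmonic and vanishes at infinity. On the open set $\{u>T_\lambda^q\}$ it may be varied in both directions, so it is harmonic there. By the minimum principle on this set, it lies below every superharmonic majorant of $T_\lambda^q$. ∎

We can now define the estimator:

$$\delta^*(x,s)=x+\gamma^*(x,s),\qquad\gamma^*(x,s)=\tfrac12\nabla T^*_\lambda(x)\Big|_{\lambda=L^*(x,s)}.\tag{3.4}$$

It is continuous. By convexity, $L^*$ is locally Lipschitz, and $\kappa^*=-2L^*_s$ is bounded away from zero on compact sets. Differentiating $L^*(x,T^*_\lambda(x))=\lambda$ gives $\nabla L^*=\kappa^*\gamma^*$ almost everywhere.

**Lemma 6.** There is a function $D$, with $-2p\le D\le\varepsilon$, such that

$$\mathcal L_{\gamma^*}(\varphi)=\int(\varepsilon-D)\varphi\,d\nu\tag{3.5}$$

for every test function and for every $\varphi=k$. In particular, $\delta^*\in\mathcal D^*_\varepsilon$.

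Proof: Let $\tilde T$ be a mollification of $T^*_\lambda(x)$ in $(x,\lambda)$. It satisfies (3.2), and as a function of $\lambda$ it is convex and decreases from $\infty$ to $0$. Hence $\partial\tilde T/\partial\lambda<0$ wherever $\tilde T>0$, and the relation

$$\tilde\gamma(x,\tilde T_\lambda(x))=\tfrac12\nabla\tilde T_\lambda(x)$$

defines a smooth field on $H$. Taking the divergence of this relation gives $\Delta\tilde T=2\operatorname{div}\tilde\gamma+2(|\tilde\gamma|^2)_s$. Thus, at $s=\tilde T_\lambda(x)$, the estimator $\tilde\delta=x+\tilde\gamma$ has

$$D\tilde\delta=\Delta\tilde T+(q-1)|\nabla\tilde T|^2/\tilde T .$$

This is at least $-2p$ by (3.2). It is also at most $\varepsilon$. Indeed, by Lemma 4(i) and Jensen's inequality, the mollification of $((T^*)^q+c)^{1/q}$ satisfies (3.1), and it converges to $\tilde T$ with all derivatives as $c\downarrow0$.

A nonnegative function obeying (3.2) satisfies $|\nabla\tilde T|^2\le2(2p+\varepsilon)\tilde T$. Therefore

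$$|\tilde\gamma|^2\le(p+\varepsilon/2)s.$$

So integration by parts leaves no term at $s=0$, and $\mathcal L_{\tilde\gamma}(\varphi)=\int(\varepsilon-D\tilde\delta)\varphi\,d\nu$.

Let the radius of mollification tend to zero. Then $\tilde\gamma\to\gamma^*$ pointwise, by Lemma 5, and $D\tilde\delta$ has a weak-star limit $D$ in $L^\infty$ along a subsequence. This proves (3.5) for test functions. Applying it to $(k-c)_+$ and using $|\gamma^*|^2\le(p+\varepsilon/2)s$, we obtain it for $k$. ∎

For real $a$, put $N_a=(L-a)_+$ and $N^*_a=(L^*-a)_+$. Both belong to $\mathcal N$, and Lemma 2 gives

$$\mathcal J(N^*_a)=\int_a^\infty\mathcal E(T^*_\lambda)\,d\lambda\le\int_a^\infty\mathcal E(T_\lambda)\,d\lambda=\mathcal J(N_a)<\infty.\tag{3.6}$$

For a function $f$ on $H$ and $h>0$, write $f^h(x,s)=f(x,s+h)$. Since $T_a$ and $T^*_a$ are bounded and vanish at infinity, $(N_a)^h$ and $(N_a^*)^h$ are test functions.

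**Lemma 7.** Let $\delta\in\mathcal U_\varepsilon$, and let $N$ be $N_a$ or $N^*_a$. Then $\mathcal L_\gamma(N)$ converges absolutely, $\mathcal L_\gamma(N^h)\to\mathcal L_\gamma(N)$ as $h\downarrow0$, and

$$\mathcal L_\gamma(N)=\mathcal J(N)-\int(-2N_s)|\gamma-\gamma_N|^2d\nu.\tag{3.7}$$

Proof: Put $A=(-2N_s)^{1/2}$ and $V=A\gamma_N$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Completing the square,

$$0\le\mathcal L_\gamma(N^h)=\|V^h\|^2+\varepsilon\int N^hd\nu-\|A^h\gamma-V^h\|^2.\tag{3.8}$$

Because $m\ge2$, the weight $s^{m/2-1}$ is nondecreasing. Hence $\|V^h\|\le\|V\|$, and continuity of translation gives $V^h\to V$ in $L^2(\nu)$. Also $N^h\uparrow N$.

From (3.8) we get $\|A^h\gamma\|\le2\mathcal J(N)^{1/2}$. As $N$ is convex in $s$, $A^h\uparrow A$ almost everywhere. So $A\gamma\in L^2(\nu)$ and $A^h\gamma\to A\gamma$ in $L^2(\nu)$. Passing to the limit in (3.8) completes the proof. ∎

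**Theorem 1.** Let $m\ge2$ and $\varepsilon\ge0$, with $p\ge3$ if $\varepsilon=0$. Let $\pi$ be any proper prior, or an improper prior satisfying (A). Then the rule $\delta^*$ in (3.4) belongs to $\mathcal D^*_\varepsilon$ and has the following properties.

(i) For every $\delta\in\mathcal U_\varepsilon$ and all real $a<b$,

$$\int_{a<L<b}\kappa|\delta-\delta_\pi|^2d\nu\ \ge\ \int_a^b\{\mathcal E(T_\lambda)-\mathcal E(T^*_\lambda)\}\,d\lambda+\int_{a<L^*<b}\kappa^*|\delta-\delta^*|^2d\nu,\tag{3.9}$$

with equality for $\delta=\delta^*$. Thus $\delta^*$ minimizes the posterior expected loss averaged over almost every level set of $M$.

(ii) If $\pi$ is proper, $\delta^*$ is the unique minimizer, up to null sets, of $r(\pi,\delta)$ in $\mathcal U_\varepsilon$, and hence in $\mathcal D^*_\varepsilon$. The minimum is

$$r(\pi,\delta^*)=p+\varepsilon-\int_{-\infty}^\infty e^\lambda\mathcal E(T^*_\lambda)\,d\lambda.\tag{3.10}$$

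(iii) On $\{L^*=L\}$ we have $\delta^*=\delta_\pi$. Almost everywhere on $\{L^*>L\}$, the unbiased estimator of $R-p$ for $\delta^*$ equals $\varepsilon$.

Proof: Membership in $\mathcal D^*_\varepsilon$ is Lemma 6.

(i) Since $L^*\ge L$, the function $\psi=(N_a^*-N_b^*)-(N_a-N_b)$ is nonnegative. So $\psi^h$ is a test function, and Lemma 7 gives $\mathcal L_\gamma(\psi)\ge0$. By (3.6) and (3.7), this inequality is (3.9). The level sets of $L$ and $L^*$ are graphs, so they are null and the endpoints do not matter.

To obtain equality for $\delta^*$, it suffices to show that

$$\mathcal L_{\gamma^*}(N^*_a-N_a)=0\quad\text{for every }a.\tag{3.11}$$

The left side is nonnegative by the argument just given. For $0<\omega<1$, put $P_\omega=(1-\omega)N^*_a+\omega N_a$. Then $P_\omega\in\mathcal N$, and $P_\omega\ge N_a$ implies $T^{P_\omega}_c\ge T_{a+c}$. By Lemma 2 and the minimizing property of $T^*_{a+c}$,

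$$\mathcal J(P_\omega)\ge\mathcal J(N^*_a).$$

The integrand of $\mathcal J$ is $|\nabla N|^2/(-2N_s)+\varepsilon N$, which is convex in $(N,\nabla N,N_s)$. Its difference quotients along $P_\omega$ are therefore bounded above by an integrable function, namely their value at $\omega=1$. As $\omega\downarrow0$ they decrease to

$$2\gamma^*\cdot\nabla(N_a-N_a^*)+2|\gamma^*|^2(N_a-N_a^*)_s+\varepsilon(N_a-N_a^*)$$

on $\{L^*>a\}$, and they vanish elsewhere. Monotone convergence gives $\mathcal L_{\gamma^*}(N_a-N_a^*)\ge0$, which proves (3.11).

(ii) The three terms of (3.9) are measures of the interval $(a,b)$, so the inequality may be integrated against $e^\lambda$. With (2.4), this gives

$$r(\pi,\delta)\ge p+\varepsilon-\int e^\lambda\mathcal E(T^*_\lambda)\,d\lambda+\int e^{L^*}\kappa^*|\delta-\delta^*|^2d\nu,$$

with equality for $\delta^*$. Uniqueness follows because $\kappa^*>0$.

(iii) Where $L^*=L=\lambda$, the graphs of $T^*_\lambda\ge T_\lambda$ touch, so their gradients agree. Next apply (3.5) to $(N_a^*-N_a)^h$. By Lemma 7, (3.11) and Fatou's lemma, $\int(\varepsilon-D)(N^*_a-N_a)\,d\nu=0$ for every $a$. Hence $D=\varepsilon$ almost everywhere on $\{L^*>L\}$. ∎

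One consequence is an unknown-variance counterpart of Stein's (1981) condition that the square root of the marginal be superharmonic.

**Corollary.** Let $m\ge2$, $p\ge3$ and $\varepsilon=0$, and assume (A). Then $\delta_\pi\in\mathcal D^*_0$ if and only if $T_\lambda^{(m+2)/4}$ is superharmonic for every $\lambda$.

Proof: If these functions are superharmonic, Lemma 5(iii) gives $T^*_\lambda=T_\lambda$, so $\delta_\pi=\delta^*$. Conversely, if $\delta_\pi\in\mathcal D^*_0$, then (3.9) forces $\mathcal E(T_\lambda)=\mathcal E(T^*_\lambda)$ for almost every $\lambda$. Uniqueness and continuity give $T_\lambda=T^*_\lambda$ for all $\lambda$, and Lemma 5(iii) applies. ∎

## 4. Priors which are spherically symmetric

If $\pi$ is invariant under orthogonal transformations of $\theta$, the Bayes rule has the form (1.1) for some function $\tau_B$. Let $\delta^{\rm tr}$ be the rule (1.1) with $\tau=\min\{2,\max(0,\tau_B)\}$.

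**Theorem 2.** Let $m\ge2$, $p\ge3$ and $\varepsilon=0$, and let $\pi$ be spherically symmetric and satisfy (A). Regard $T_\lambda^q$ and $(T^*_\lambda)^q$ as functions of $y=|x|^{2-p}\in(0,\infty)$.

(i) $(T^*_\lambda)^q$ is the least concave majorant of $T_\lambda^q$. If $c_0+c_1y$ is its tangent at the observed $y$, with $\lambda=L^*(x,s)$, then $\delta^*$ has the form (1.1) with

$$\tau^*=\frac{2c_1y}{c_0+c_1y}\in[0,2].$$

(ii) $\delta^{\rm tr}=\delta^*$ almost everywhere if and only if $\delta^{\rm tr}\in\mathcal U_0$. In particular, this holds whenever $\delta^{\rm tr}\in\mathcal M$.

Proof: (i) By uniqueness, $u=(T_\lambda^*)^q$ is radial. It is superharmonic, so with $r=|x|$ the function $r^{p-1}u'(r)$ is nonincreasing. This says that $u$ is concave in $y$.

Any line that majorizes a nonnegative function on $(0,\infty)$ has $c_0,c_1\ge0$. Then $c_0+c_1|x|^{2-p}$ is superharmonic. By Lemma 5(iii), every line above $T_\lambda^q$ is therefore above $u$, which proves the first assertion. For the second, substitute the tangent into $\gamma^*=(s/2q)\nabla\log u$.

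(ii) Since $0\le\tau^*\le2$, we have $|\delta^{\rm tr}-\delta_\pi|\le|\delta^*-\delta_\pi|$ pointwise. If $\delta^{\rm tr}\in\mathcal U_0$, the last term of (3.9) must then vanish for all $a<b$. The converse follows from Lemmas 1 and 6. ∎

DasGupta and Rubin prove their Theorems 1–3 by verifying that $\delta^{\rm tr}\in\mathcal M$. So when $m\ge2$ and the prior satisfies (A), their rules are optimal, in the sense of Theorem 1, against all of $\mathcal U_0$. The competitors need not be monotone, symmetric, or multiples of $X$. Part (i) also handles the mixtures that their conditions exclude, again under (A).

The larger class can make an unbounded difference, even under spherical symmetry.

**Proposition.** Fix $m\ge2$ and $p\ge3$, and take $\varepsilon=0$. Under $\pi_\rho$ let $\sigma=1$, and let $\theta$ be uniform on the sphere of radius $\rho$. As $\rho\to\infty$,

$$\sup_{\delta\in\mathcal M}\{p-r(\pi_\rho,\delta)\}=O(\rho^{-2}),\qquad\liminf\rho\,\{p-r(\pi_\rho,\delta^*)\}\ge\frac{4m(p-2)}{(m+2)\sqrt{2\pi}}.$$

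Proof: For $\delta\in\mathcal M$ put $\psi=\tau S/|X|^2$, so that $\gamma=-c_*\psi X$. Then $p-R\le2c_*\mathrm E\{\psi\,X\cdot(X-\theta)\}$.

The dilation $(x,s)\mapsto(bx,b^2s)$ fixes $F$, and $W$ increases with $b$. So $\mathrm E\psi(bX,b^2S)$ is nonincreasing in $b$. Differentiating the density of $(bX,b^2S)$ at $b=1$ gives

$$\mathrm E\big[\psi\{X\cdot(X-\theta)+S-p-m\}\big]\le0.$$

Hence $p-R\le2c_*(p+m)\mathrm E\psi\le4c_*m(p+m)\mathrm E|X|^{-2}=O(\rho^{-2})$.

Now consider (1.1) with $\tau=2$ for $|x|>\rho$ and $\tau=0$ otherwise. Off the sphere $|x|=\rho$ we have $D\delta=0$. Integration by parts leaves

$$\mathcal L_\gamma(\varphi)=\frac{4c_*}{\rho}\int_0^\infty\!\!\int_{|x|=\rho}\varphi\,s^{m/2}\,dA\,ds,$$

where $dA$ is surface measure. So this rule is in $\mathcal U_0$. Taking $\varphi=k$ with $|\theta|=\rho$ gives

$$p-R=\frac{4c_*m}{\rho}(2\pi)^{-p/2}\int_{|x|=\rho}e^{-|x-\theta|^2/2}dA .$$

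Near $\theta$ the sphere converges to its tangent hyperplane, so the last integral has lower limit at least $(2\pi)^{(p-1)/2}$. By Theorem 1, $\delta^*$ saves at least as much as this rule. ∎

## 5. Bayes risks, RSL's, and normal priors

The relative savings loss of Efron and Morris (1971) is

$$\mathrm{RSL}=\frac{r(\pi,\delta^*)-r(\pi,\delta_\pi)}{p-r(\pi,\delta_\pi)}.$$

Formulas (2.4) and (3.10) give it exactly for every proper prior. For normal priors only one obstacle problem has to be solved. Write $\mathcal E_0$ for (2.3) without its second term.

**Theorem 3.** Let $m\ge2$ and $\varepsilon\ge0$, with $p\ge3$ if $\varepsilon=0$. Let $\theta\mid\sigma\sim N_p(0,\sigma^2\Sigma)$, and let $\sigma^2$ have any proper prior. Put $B=(I+\Sigma)^{-1}$ and $T_B=(1-x'Bx)_+$, and let $T_B^*$ minimize $\mathcal E$ among functions above $T_B$. Then

$$\delta^*(x,s)=x+\tfrac\rho2(\nabla T_B^*)(x/\rho),\quad\text{where }\rho>0\text{ solves }\rho^2T_B^*(x/\rho)=s,$$

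and

$$\mathrm{RSL}=\frac{\mathcal E(T_B)-\mathcal E(T_B^*)}{\mathcal E_0(T_B)}.$$

Neither depends on the prior for $\sigma^2$.

Proof: The marginal $M$ is a strictly decreasing function of $s+x'Bx$. So each nonzero $T_\lambda$ is $\rho^2T_B(\cdot/\rho)$ for some $\rho=\rho(\lambda)$, and every $\rho>0$ occurs. This dilation multiplies both $\mathcal E$ and $\mathcal E_0$ by $\rho^{p+m}$. Hence $T^*_\lambda=\rho^2T_B^*(\cdot/\rho)$. Substitute in (3.4), (2.4) and (3.10). ∎

For $\Sigma=I$ and $\varepsilon=0$, Theorem 2(ii) identifies $\delta^*$ with the truncated rule of the introductory example. With $m=4$, the formula above gives RSL $=1/2$ for $p=3$ and $9/25$ for $p=4$, in agreement with Table 1 of DasGupta and Rubin. Theorem 1 shows that no estimator in $\mathcal U_0$ improves on the values for their rule. Theorem 3 extends their observation that the RSL is free of the hyperparameters of the variance prior.

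**Example.** Let $p=1$, $\varepsilon>0$ and $B=b$. Follow $T_B$ until $b^2x^2=\varepsilon T_B/m$, and continue tangentially with $(\varepsilon/m)(x_0-|x|)_+^2$. The resulting function $T$ majorizes $T_B$. The function $u=T^q$ satisfies $u''\le g(u)$, with equality wherever $T>T_B$. So for every competitor $w\ge T_B^q$,

$$\int\{u'(w-u)'+g(u)(w-u)\}=\int(g(u)-u'')(w-u)\ge0.$$

By convexity, $T=T_B^*$. Therefore

$$\delta^*=X-\operatorname{sgn}(X)\min\big\{b|X|,\ (\varepsilon S/m)^{1/2}\big\}.$$

This is the limited translation rule of Efron and Morris (1971) with $\sigma^2$ estimated by $S/m$. It is exactly optimal in $\mathcal D^*_\varepsilon$, whatever the proper prior on $\sigma^2$.

Two problems are left open. For $m=1$ we have $q<1$, and the convexity behind Lemmas 4 and 5 is lost. For the unmodified problem, (3.10) is only an upper bound on the least Bayes risk in $\mathcal D_\varepsilon$. Theorem 1 shows that any estimator that goes below it must violate the pointwise bound on the unbiased estimate of risk, or have no such estimate.
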